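\documentclass[oneside]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\UEOPL}{\textsc{UniqueEOPL}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\Ex}{\mathbb{E}}

\title{On the computational inequivalence of co-NP refutations of uniqueness, relative to an oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A search problem whose solution is promised to be unique is usually made total by also accepting a refutation of the promise. For the P-matrix linear complementarity problem, Gordon and Shu proved that three standard refutations are interchangeable. We show that, relative to oracles, the choice of refutation decides whether the two main abstractions of this problem can be solved in polynomial time. Relative to one oracle, Unique End of Potential Line with its standard refutations needs exponential randomized time. Relative to the same oracle, every problem that is total for all oracles can be solved in time polynomial in the input length and the number of solutions. Thus \textsf{UEOPL} is separated from its promise version, and there is no relativizing isolation lemma within \textsf{PPAD}, \textsf{PLS}, \textsf{PPA} or \textsf{PPP}. Using a recent query lower bound, we obtain a second oracle which separates the total and promise versions of sink finding in unique sink orientations, for deterministic algorithms. The corresponding question for explicitly given P-matrices remains open.
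\end{abstract}

When all principal minors of $M$ are positive, the linear complementarity problem
\[
w-Mz=q,\qquad w,z\ge 0,\qquad w\cdot z=0
\]
has exactly one solution. To place the problem in \textsf{TFNP}, one drops this promise and lets the algorithm return either a solution or a witness that $M$ is not a P-matrix. Fearnley, Gordon, Mehta and Savani \cite{ueopl} used three kinds of witness, and pointed out that the complexity might depend on which kinds are allowed. Gordon and Shu \cite{gs} showed that these three can be converted into each other in polynomial time.

The question of \cite{ueopl} makes sense for every kind of witness. For example, suppose that an algorithm solves all instances which keep the promise. Its failure on an instance is then a refutation of the promise, but that failure need not lead us to a witness of a familiar kind. So in its general form, the question asks whether an efficient algorithm for the promise problem gives an efficient algorithm for the usual total problem.

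We study this for the two abstractions through which the P-matrix problem is usually understood: finding the sink of a unique sink orientation (USO) \cite{stickney,sw}, and Unique End of Potential Line (\UEOPL), the complete problem for \textsf{UEOPL} \cite{ueopl}. Their instances are circuits, which we allow to have oracle gates. For both, there is an oracle relative to which the answer is no.

\begin{theorem}\label{thm:main}
There is an oracle $A$ with the following properties.
\begin{enumerate}
\item[(a)] Every search problem that is total for all oracles (Definition~\ref{def:total}) can be solved relative to $A$ deterministically, in time polynomial in the input length and the number of solutions.
\item[(b)] There are \UEOPL{} instances $I_n$ of size $\poly(n)$ with $A$-gates, for infinitely many $n$, such that every randomized machine with oracle $A$ solves $I_n$ within $2^{n-1}$ steps with probability less than $2^{-n}$, for all but finitely many of these $n$.
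\end{enumerate}
\end{theorem}

The third witness of \cite{gs} includes pairs of cube vertices which violate the Szab\'o--Welzl condition. We call such a pair a \emph{clash}.

\begin{theorem}\label{thm:uso}
There is an oracle $B$ relative to which the sink of any USO given by a circuit can be found in deterministic polynomial time, but no deterministic polynomial time algorithm finds a sink or a clash of every outmap given by a circuit.
\end{theorem}

\begin{corollary}\label{cor:ref}
Relative to $A$, adding one sound and efficiently checkable kind of refutation puts \UEOPL{} in polynomial time, although without it the problem has no randomized polynomial time algorithm. Relative to $B$, the same holds for sink finding in USOs, with the lower bound restricted to deterministic algorithms.
\end{corollary}

Theorem~\ref{thm:main}(a) covers the defining problems of \textsf{PPAD}, \textsf{PLS}, \textsf{PPA} and \textsf{PPP}. Hence no relativizing reduction takes \UEOPL{} to instances of these problems with polynomially many solutions, even if it is randomized and adaptive and may ask queries that break the promise. For \textsf{NP} search problems, the isolation lemma of Valiant and Vazirani \cite{vv} provides exactly such a reduction. One case of interest is End-of-Line with a unique solution, which is equivalent to finding the Nash equilibrium of a bimatrix game that has only one \cite{ggh}.

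Our results have two limits. Theorem~\ref{thm:uso} says nothing about randomized algorithms. Also, a linear complementarity problem contains no circuits, so we do not decide whether its own promise and total versions are equivalent. What we show is that this equivalence cannot be inherited from a relativizing theorem about USOs or potential lines.

The closest earlier work is by Rosen, Segev and Shahaf \cite{rss}. They rule out black-box constructions of hard problems with unique solutions from hard \textsf{PPAD} problems. There, uniqueness is a guarantee of the construction, and must survive changes to the oracle. We must instead solve every instance which merely happens to have a unique solution under the actual oracle. Fleming et al.\ \cite{rom} use a related dichotomy, between finding one solution quickly and finding two, to study \textsf{UEOPL} relative to a random oracle. Beigel, Buhrman and Fortnow \cite{bbf} gave an oracle where detecting unique solutions is easy and $\mathsf{P}\ne\mathsf{NP}$. It has $\mathsf{P}=\oplus\mathsf{P}$, which makes both of our total problems easy. Marques \cite{marques} compares the promise and total USO problems in terms of query complexity.

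Several ingredients are borrowed. Reading the cells that are likely to matter is the method of Impagliazzo and Rudich \cite{ir}, as refined by Barak and Mahmoody \cite{bm}. Computing a short piece of some solution is the task in hypothesis Q$'$ of Fenner, Fortnow, Naik and Rogers \cite{ffnr}. Shrinking all certificates by reading a set that meets them is the method of Blum and Impagliazzo \cite{bi}. Theorem~\ref{thm:uso} relies on the query lower bound of \cite{auso}.

Section~\ref{sec:prelim} contains the definitions. Theorem~\ref{thm:main} is proved in Sections~\ref{sec:labels} and~\ref{sec:oracle}, and Theorem~\ref{thm:uso} in Section~\ref{sec:uso}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definitions and notation}

\begin{definition}[Total for all oracles]\label{def:total}
A search problem is given by a polynomial time oracle machine $\mathcal V(u,z)$, where the length of $z$ is a fixed polynomial in $|u|$. The \emph{solutions} of $u$ are the strings $z$ which $\mathcal V$ accepts. The problem is \emph{total for all oracles} if every $u$ has a solution relative to every oracle.
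\end{definition}

\begin{definition}[Refutation systems]
Consider a search problem with a promise which guarantees a solution. A \emph{refutation system} is a family of polynomially long witnesses, checkable in polynomial time, such that an instance has a witness exactly when it breaks the promise. The associated \emph{total problem} asks for a solution or a witness.
\end{definition}

\begin{lemma}\label{lem:ref}
Relative to any oracle, suppose that a promise has a refutation system and that the promise problem is solvable in polynomial time. Then adding one kind of witness gives a refutation system whose total problem is solvable in polynomial time.
\end{lemma}
\begin{proof}
Accept a new symbol as a witness for $u$ when the algorithm, stopped at its time bound, does not solve $u$. This is checkable in polynomial time, and it happens only when $u$ breaks the promise. To solve the total problem, run the algorithm and output either its solution or the new symbol.
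\end{proof}

\subsection{Unique End of Potential Line}

An instance of \UEOPL{} \cite{ueopl} consists of successor and predecessor circuits $S,P$ on a set of bit strings, a circuit $V$ with nonnegative integer values, and a start $v_0$ with $P(v_0)=v_0\ne S(v_0)$ and $V(v_0)=0$. (Relabeling makes $v_0$ the zero string.) We must find one of the following.
\begin{enumerate}
\item[(U1)] A vertex $v$ with $P(S(v))\ne v$.
\item[(UV1)] A vertex $v\ne S(v)$ with $P(S(v))=v$ and $V(S(v))\le V(v)$.
\item[(UV2)] A vertex $v\ne v_0$ with $S(P(v))\ne v$.
\item[(UV3)] Distinct $u,v$ with $u\ne S(u)$, $v\ne S(v)$, and either $V(u)=V(v)$ or $V(u)<V(v)<V(S(u))$.
\end{enumerate}
Following $S$ from $v_0$ leads to (U1) or (UV1), so the problem is total for all oracles. The last three items are the refutations, and the promise is that there are none.

Under the promise the solution is unique. Indeed, start at a solution $v$ of type (U1) and apply $P$ repeatedly. By the absence of (UV2) and (UV1), each step before $v_0$ is reached is undone by $S$ and decreases $V$. So we reach $v_0$, and $v$ is the first solution of type (U1) on the walk from $v_0$. Thus Theorem~\ref{thm:main}(a) solves the promise problem in polynomial time.

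\subsection{Unique Sink Orientations}

An \emph{outmap} is a function $O:\{0,1\}^n\to\{0,1\}^n$. A \emph{sink} is a vertex with $O(v)=0^n$, and a \emph{clash} is a pair $u\ne v$ with
\[
(u\oplus v)\wedge(O(u)\oplus O(v))=0^n.
\]
An outmap describes a USO exactly when it has no clash \cite{sw}. In that case it is injective and therefore has a sink. Note also that two distinct sinks form a clash. We use the following lower bound.

\begin{theorem}[\cite{auso}]\label{thm:lower}
The number of evaluations of $O$ which a deterministic algorithm needs to find the sink of an $n$-dimensional USO, even an acyclic one, is not bounded by any polynomial in $n$.
\end{theorem}

With these definitions, Corollary~\ref{cor:ref} follows from Theorems~\ref{thm:main} and~\ref{thm:uso} by Lemma~\ref{lem:ref}.

\section{Parallel lines and labels of solutions}\label{sec:labels}

Our hard instance has many long lines hidden in a much larger space. A short certificate cannot tell whether a distant piece of a line is connected to a piece that we already know. So if a certificate uses distant pieces, the other lines supply many substitutes for it. We show that this lets us predict a short label of some certificate, even when we cannot find one.

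\subsection{Random configurations}

Fix $L=2^n\ge 8$ and put
\[
K=L^5,\qquad N=L^{10},\qquad \delta=2/L^3 .
\]
Consider $L$ rows of $N$ \emph{cells} each. A \emph{line} has one cell in every row, with \emph{edges} joining its cells in consecutive rows. Given a set of disjoint lines, a cell is \emph{occupied} if it is on a line and \emph{empty} otherwise. The \emph{table} of the set records for each cell whether it is occupied and, if so, its neighbors. A \emph{configuration} is the table of exactly $K$ disjoint lines. Throughout this section $x$ is a uniformly random configuration. Equivalently, we choose $K$ random cells in each row and random perfect matchings between consecutive rows.

\begin{definition}[Views]
A \emph{view} is a set of \emph{known} cells, each marked occupied or empty, together with some edges between known cells. A \emph{loose end} is a known occupied cell with an edge missing from the view. A cell is \emph{settled} if it is known and is not a loose end.
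\end{definition}

We explore $x$ by three operations. A \emph{test} reveals whether an unknown cell is occupied. An \emph{extension} reveals a missing edge of a loose end, along with its other endpoint. A \emph{draw} reveals a uniformly random occupied cell among the unknown cells of a given row. Reading $x(c)$ amounts to at most one test and two extensions. Draws are used only in the analysis.

\begin{lemma}\label{lem:view}
Suppose that adaptively chosen operations have produced a view with at most $L^2$ cells. Conditional on the history, the following hold.
\begin{enumerate}
\item A test finds an occupied cell with probability at most $\delta$.
\item An extension reaches a known cell with probability at most $\delta$. Otherwise it reaches a uniformly random unknown cell of the relevant row.
\item A draw returns a uniformly random unknown cell of its row.
\end{enumerate}
\end{lemma}
\begin{proof}
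Given the history, $x$ is uniform among the configurations consistent with the view. (This survives a draw because every such configuration offers the same number of cells to draw.) This distribution is invariant under permuting the unknown cells of a row. The uniformity claims follow, and so does the bound $K/(N-L^2)\le\delta$ for a test. For an extension, condition further on the set of occupied cells. The other endpoint is then uniform among at least $K-L^2$ cells, of which at most $L^2$ are known, and $L^2/(K-L^2)\le\delta$.
\end{proof}

\subsection{Predicting a label}

\begin{definition}[Certificate systems]
A \emph{certificate system of size $s$} is a collection of partial tables, called certificates. Each specifies the values of at most $s$ cells and has a label in $\{1,\dots,s\}$. We require that the table $y$ of every set of disjoint lines contains a certificate, and we fix one such certificate $t(y)$.
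\end{definition}

\begin{theorem}\label{thm:label}
For any certificate system of size $s$ with $1000s^4\le L$, Algorithm~\ref{alg} reads at most $240s^4$ cells of $x$. With probability at least $1-4\cdot2^{-s}$, it outputs the label of a certificate contained in $x$.
\end{theorem}

The error bound matters: $s$ may be much larger than $n$, and we will need one configuration to work for exponentially many certificate systems at once.

The algorithm pretends that the only lines are those it has already met. In a view $\sigma$ obtained by reading cells, each loose end lacks exactly one edge. Continue each loose end in the direction of that edge, as far as the first or last row, by a \emph{tail} of unknown cells. Choose the tails uniformly at random subject to being disjoint, and declare all remaining unknown cells empty. Let $F(\sigma)$ be the distribution of the resulting table $y$.

Let $D(y)$ consist of the cells specified by $t(y)$ and their neighbors in $y$, so that $|D(y)|\le 3s$. Put
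\[
\mu_\sigma(c)=\Pr_{y\sim F(\sigma)}[c\in D(y)],\qquad \varepsilon=\frac1{20s^2}.
\]

\begin{algorithm}
\caption{Predicting the label of a certificate in $x$}\label{alg}
\begin{algorithmic}
\State $\sigma\gets$ the empty view
\While{some unsettled cell $c$ has $\mu_\sigma(c)\ge\varepsilon$}
\State read $x(c)$ for the first such $c$, and update $\sigma$
\State \textbf{if} $240s^4$ cells have been read, give up and \Return $1$
\EndWhile
\State \Return a most likely label of $t(y)$ for $y\sim F(\sigma)$
\end{algorithmic}
\end{algorithm}

All views of the algorithm have at most $720s^4\le L$ cells. Theorem~\ref{thm:label} follows from the next two lemmas.

\begin{lemma}\label{lem:halt}
With probability at least $1-2\cdot2^{-s}$, the algorithm does not give up and its final view has at most $2s$ loose ends.
\end{lemma}
\begin{proof}
Let $\Phi(\sigma)\in[0,3s]$ be the sum of $\mu_\sigma$ over the unsettled cells. Suppose that the algorithm reads $c$ and moves from $\sigma$ to $\sigma'$. Call the outcome \emph{ordinary} if $c$ was unknown and is empty, or if $c$ was a loose end and its missing neighbor was unknown.

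We compare reading $c$ in $x$ with reading $c$ in $y\sim F(\sigma)$. In both cases the outcome is ordinary with probability at least $1-\delta$, and all ordinary outcomes are equally likely. For $x$ this is Lemma~\ref{lem:view}. For $y$, an unknown cell lies on a tail with probability at most $L/(N-L)$, and the first cell of a tail is uniform among the unknown cells of its row. Moreover, conditional on an ordinary outcome $\sigma'$, the table $y$ has distribution exactly $F(\sigma')$.

Let $\Psi$ be the average of $\Phi(\sigma')$ over ordinary outcomes. Since $c$ becomes settled and settled cells stay settled,
\[
\Phi(\sigma)-\mu_\sigma(c)\ge(1-\delta)\Psi .
\]
So for the actual read in $x$,
\[
\Ex[\Phi(\sigma')]\le\Psi+3s\delta\le\Phi(\sigma)-\varepsilon+6s\delta\le\Phi(\sigma)-\varepsilon/2 .
\]
Divide the allowed reads into $s$ blocks of length $240s^3$. Given any history before a block, the expected number of reads made in the block is at most $3s/(\varepsilon/2)=120s^3$. The block is therefore used up with probability at most $1/2$, and the algorithm gives up with probability at most $2^{-s}$.

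The number of loose ends increases only when an unknown cell is read and found occupied, and then by at most two. This happens $s$ or more times with probability at most $(240s^4\delta)^s\le2^{-s}$.
\end{proof}

\subsection{Imagined certificates to real certificates}

\begin{lemma}\label{lem:real}
Condition on the algorithm returning $b$ without giving up, in a view $\sigma$ with at most $2s$ loose ends. Then $x$ contains a certificate with label $b$, with probability at least $1-2\cdot2^{-s}$.
\end{lemma}
\begin{proof}
Write $\mu=\mu_\sigma$. Every unsettled cell has $\mu(c)<\varepsilon$, and $t(y)$ has label $b$ with probability at least $1/s$ under $F(\sigma)$.

We continue to explore $x$ in $2s^2$ \emph{trials}. In a trial, for each loose end of $\sigma$, we draw a cell in the row where its tail would begin, and extend from that cell to the row where the tail would end. We abandon the trial if an extension reaches a known cell. Otherwise we attach these paths to $\sigma$ as tails, obtaining a table $y$ in the support of $F(\sigma)$. Finally we test every still unknown cell which $t(y)$ declares empty. A trial uses at most $2sL+s$ operations, so the view never has more than $L+6s^3L\le L^2$ cells.

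Let $Z$ consist of the loose ends of $\sigma$ and the cells newly found occupied during earlier trials. A trial \emph{succeeds} if it is not abandoned, $t(y)$ has label $b$, $D(y)\cap Z=\varnothing$, and all of its tests find empty cells.

\emph{After a success, $x$ contains $t(y)$.} Consider a cell $c$ specified by $t(y)$. It is not a loose end of $\sigma$. If it is settled in $\sigma$, then $x(c)=y(c)$. If it lies on a tail, it is not the first cell of that tail, since otherwise $D(y)$ would contain a loose end. So its edges in $y$ were revealed as edges of $x$. In the remaining case $y$ declares $c$ empty. As $c\notin Z$, it has been found empty in $x$, in this trial or an earlier one.

\emph{The set $Z$ stays light.} Call a cell \emph{warm} if it is unknown in $\sigma$ and $\mu(c)\ge1/K$. There are at most $3sK$ warm cells. By Lemma~\ref{lem:view}, one operation reveals a new warm occupied cell with probability at most $\max\{\delta,\,3sK/(N-L^2)\}=\delta$. Hence the trials reveal $s$ or more such cells with probability at most $(L^2\delta)^s\le2^{-s}$. Until that happens,
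\begin{equation}\label{eq:light}
\sum_{c\in Z}\mu(c)\le 2s\varepsilon+s\varepsilon+\frac{L^2}{K}=\frac3{20s}+\frac1{L^3}.
\end{equation}

\emph{A trial is likely enough to succeed.} Fix a history before a trial for which \eqref{eq:light} holds. We can sample $F(\sigma)$ one tail cell at a time, each uniform among the cells of its row that are unknown in $\sigma$ and not yet used. By Lemma~\ref{lem:view}, the corresponding step of the trial can be coupled with this choice except with probability $\delta+L^2/(N-L^2)\le2\delta$. There are at most $2sL$ such steps, followed by at most $s$ tests. So the trial succeeds with probability at least
\[
\frac1s-\Bigl(\frac3{20s}+\frac1{L^3}\Bigr)-4sL\delta-s\delta\ \ge\ \frac1{2s}.
\]
The probability that no trial succeeds is thus at most $2^{-s}+(1-\frac1{2s})^{2s^2}\le2\cdot2^{-s}$.
\end{proof}

\section{Unique solutions and total search}\label{sec:oracle}

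Let $n_1=3$ and $n_{k+1}=2^{n_k}$. For each $n$ in this sequence, independently choose a random configuration $x_n$ with $L=2^n$. Let $X$ store the bits of $x_n(c)$ at addresses of length between $n$ and $\poly(n)$. Let $E$ be a language complete for \textsf{EXPSPACE} under polynomial time reductions, and let $A$ be the disjoint union of $E$ and $X$. We show that both parts of Theorem~\ref{thm:main} hold with probability one.

\subsection{Labels to solutions}

\begin{lemma}\label{lem:oraclelabel}
With probability one, the following holds. Let $\mathcal V$ be total for all oracles, and let $\lambda(u,z)$ be computable in polynomial time without an oracle, with values in $\{1,\dots,\poly(|u|)\}$. Then a deterministic polynomial time algorithm with oracle $A$ computes, for every $u$, the value $\lambda(u,z)$ for some solution $z$ of $u$.
\end{lemma}
\begin{proof}
There are countably many pairs $(\mathcal V,\lambda)$, so we may fix one. Let $s=s(|u|)$ be a polynomial which bounds $2|u|$, the running time of $\mathcal V$, and the values of $\lambda$.

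The algorithm first reads in full every $x_n$ with $2^n<1000s^4$, which takes polynomial time. The verifier can reach only tables with $n\le s$. At most one of these remains unread, because $2^{n_k}\ge1000s^4$ implies $n_{k+1}>s$. If none remains, a solution can be found using $E$.

Otherwise, let $x_n$ be the remaining table, and regard $E$ and the smaller tables as fixed. For each table $y$ put in place of $x_n$, and each solution $z$ for the resulting oracle, take the part of $y$ which $\mathcal V(u,z)$ reads, and label it $\lambda(u,z)$. Since $\mathcal V$ is total for all oracles, this is a certificate system of size $s$. Let $t(y)$ come from the lexicographically first solution, and run Algorithm~\ref{alg} on $x_n$.

The next move of Algorithm~\ref{alg} is a function of $u$, the smaller tables and $\sigma$, which together have polynomial length. It can be computed in exponential space: enumerate all choices of tails and all $z$, answering the polynomially long queries of $\mathcal V$ to $E$ directly. So each move takes polynomial time with oracle $E$.

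The table $x_n$ is independent of the smaller ones, so by Theorem~\ref{thm:label} the answer on $u$ is wrong with probability at most $4\cdot2^{-2|u|}$. These probabilities have a finite sum over all $u$. By the Borel--Cantelli lemma there are almost surely only finitely many errors, and we correct these with a finite lookup table.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Suppose that the solutions of $u$ have length $d$. Given $m$, choose a prime $p$ with $2m^2d<p\le4m^2d$. View $z\in\{0,1\}^d$ as the coefficient vector of a polynomial $f_z$ over $\mathbb F_p$. Apply Lemma~\ref{lem:oraclelabel} to inputs $(u,1^m,a)$, with the same solutions as $u$ and with label $f_z(a)$. In time $\poly(|u|,m)$ we obtain, for every $a\in\mathbb F_p$, a value $g(a)$ which equals $f_z(a)$ for some solution $z$.

Fewer than $2m$ strings $z$ have $f_z$ agreeing with $g$ at $p/m$ or more points. Indeed, two distinct polynomials agree at fewer than $d$ points, so $2m$ such strings would cover at least $2p-\binom{2m}{2}d>p$ points. We list these strings using $E$ and check each with $\mathcal V$. If $u$ has at most $m$ solutions, one of them is on the list. It remains to try $m=1,2,4,\dots$ until a solution is found.
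\end{proof}

\subsection{The hard instances}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
The vertices of $I_n$ are the cells of $x_n$. The circuits $S$ and $P$ send a cell to its neighbor in the next and previous row, and fix it if there is no such neighbor. The potential is the row number, starting from zero. The start $v_0$ is a random occupied cell of the first row, and is written into the instance.

The solutions of type (U1) are the occupied cells of the last row. There are none of type (UV1). Every solution of type (UV2) or (UV3) includes an occupied cell which is not on the line of $v_0$.

Fix a machine running for at most $L/2$ steps, and fix its coins and all other tables. At the cost of two more reads, we may assume that it reads the cells it outputs. Its initial view is the result of one draw. Unless some test finds an occupied cell, the known occupied cells form an initial piece of the line of $v_0$, with at most $L/2+3<L$ cells. In that case the output is not a solution. By Lemma~\ref{lem:view}, the machine succeeds with probability at most $(L/2+2)\delta\le2/L^2$.

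By Markov's inequality, the probability over $X$ and $v_0$ that the machine succeeds on at least a $1/L$ fraction of its coins is at most $2/L$. This is summable over $n$. The Borel--Cantelli lemma, applied to each of the countably many machines, completes the proof.
\end{proof}

\section{Sinks and clashes}\label{sec:uso}

To prove Theorem~\ref{thm:uso}, we write the sinks of all USOs into the oracle. We then show that these answers cannot help a deterministic algorithm which has to succeed on all outmaps.

\subsection{Valid entries}

The oracle $B$ stores an outmap $O_n$ for each $n$, at addresses of length between $n$ and $\poly(n)$. For each circuit $C$ with oracle gates that describes an outmap, it also stores an \emph{entry}, at addresses of length between $|C|^2$ and $\poly(|C|)$. An entry is a vertex or the symbol $\bot$. It is \emph{valid} if it is a sink of $C$, or if it is $\bot$ and $C$ has a clash.

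One evaluation of $C$ reads at most $|C|$ addresses, each of length at most $|C|$. In particular it reads only entries of smaller circuits. Every outmap has a sink or a clash, so valid entries can always be chosen in order of size. If all entries are valid, then the sink of a USO is found by reading its entry. This will give the first half of Theorem~\ref{thm:uso}.

Fix a constant $h$ and a large $n$. Suppose that all outmaps of dimension less than $n^{2^h}$ other than $O_n$ are fixed, as are valid entries for all circuits of size less than $n$. These circuits cannot read $O_n$. We consider the following \emph{variables}. The values $O_n(v)$ have \emph{level} $0$. For $1\le j\le h$, the entry of $C$ has level $j$ if
\[
n^{2^{j-1}}\le|C|<n^{2^j}.
\]
A circuit whose entry has level $j$ reads only fixed data and variables of level less than $j$.

\begin{definition}[Closed assignments]
A partial assignment of the variables \emph{justifies} a value for the entry of $C$ if it determines all reads in one or two evaluations of $C$ which show that value to be valid. It is \emph{closed} if it justifies the value of every entry that it assigns.
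\end{definition}

A closed partial assignment extends to an assignment in which all entries are valid, by filling in the missing values level by level. Conversely, in a valid assignment, every variable belongs to a closed part with at most
\[
W=\bigl(2n^{2^h}+1\bigr)^h
\]
variables, obtained by adding justifications recursively. Note that $W$ is polynomial in $n$.

\subsection{Removing one level}

Say that a decision tree \emph{solves level $j$} if it reads only variables of level at most $j$ and, on every valid assignment of these, outputs a sink or a clash of $O_n$ after reading $O_n$ at the output vertices.

\begin{lemma}\label{lem:level}
If a tree of depth $q$ solves level $j\ge1$, then a tree of depth at most $7q^2W^3$ solves level $j-1$.
\end{lemma}
\begin{proof}
Let $T$ be the given tree, and let $\beta$ be a valid assignment of the levels below $j$. A \emph{proof} for an entry of level $j$ is a closed assignment of at most $W$ lower variables, together with a value which it justifies for that entry. The assignment $\beta$ contains a proof for every such entry. Put $Q=4qW+2$.

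We simulate $T$, passing its reads of lower variables to $\beta$. The first time it asks for a particular entry of level $j$, we repeat the following steps, considering only proofs for that entry which are consistent with everything read from $\beta$ so far.
\begin{enumerate}
\item If some proof has been read completely, answer with its value.
\item Otherwise, choose a maximal family of proofs whose unread parts are pairwise disjoint. If it has fewer than $Q$ members, read all of their variables and return to step 1.
\item Otherwise, keep $Q$ members of the family. If at least $Q/2$ of them have the same value, answer with that value. If not, answer $\bot$.
\end{enumerate}
By maximality, each round of reading in step 2 reads a new variable of every proof that was still consistent. Since $\beta$ contains a proof, there are at most $W$ such rounds. The simulation therefore makes at most $q+qQW^2\le7q^2W^3$ reads.

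The answers given in step 3 may be invalid for $\beta$. We show that everything $T$ was told is nevertheless true of some valid assignment. Start a partial assignment $\rho$ with the proofs used in step 1 and, for each lower variable requested by $T$ itself, a closed part of $\beta$ of size at most $W$ containing it. Then go through the entries answered in step 3, from the latest to the earliest, adding at most two proofs for each.

Throughout, $\rho$ has at most $2qW<Q/2$ variables. So in each family, more than $Q/2$ members have unread parts (as of the time of the answer) which avoid $\rho$. If the answer was a value shared by $Q/2$ members, add one such member with that value. Otherwise, add two such members with different values. These justify $\bot$, because either one of them exhibits a clash or they exhibit two distinct sinks.

The additions are consistent. Their unread parts are disjoint and avoid $\rho$, and their read parts agree with $\beta$. The assignment $\rho$ can disagree with $\beta$ only on variables that were still unread at a later time, and such variables are not in these read parts.

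Hence $\rho$, together with our answers at level $j$, is closed, and it extends to a valid assignment. On that assignment $T$ follows the simulated path and outputs a sink or a clash. It has read $O_n$ at the output vertices, where it received the values of $\beta$. So its output is also correct for $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:uso}]
We construct $B$ in stages, one for each clocked deterministic polynomial time oracle machine. Before a stage, for some $m$, the outmaps of dimension at most $m$ and valid entries for the circuits of size at most $m$ have been fixed.

Run the current machine on the circuit which simply reads $O_n$. Choose a constant $h$ such that this takes fewer than $n^{2^h}$ steps for all large $n$. For a large $n>m$, fix further data as above, so that the machine becomes a decision tree on the variables of level at most $h$.

Suppose that it finds a sink or a clash on every valid assignment. With two more reads it solves level $h$. Applying Lemma~\ref{lem:level} $h$ times gives a tree which reads only $O_n$ and finds the sink of every $n$-dimensional USO. Its depth is bounded by a polynomial in $n$ that depends only on $h$. By Theorem~\ref{thm:lower}, there are arbitrarily large $n$ for which no such tree exists.

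Choose such an $n$, and fix a valid assignment on which the machine fails. This completes the stage, with $m=n^{2^h}-1$. In the limit all entries are valid and every machine fails on some outmap.
\end{proof}

\end{document}
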